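# Consistency with the Principles for Extension-ranking Semantics is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extension-ranking semantics assigns to every finite argumentation framework a preorder, not necessarily total, on its sets of arguments. Skiba, Rienstra, Thimm, Heyninck and Kern-Isberner proposed seven principles for such semantics. We ask which comparisons these principles permit, and show that no algorithm can tell. It is $\Pi^0_1$-complete to decide whether a given ranking of one framework belongs to some semantics satisfying four of them: syntax independence, composition, addition robustness and strong reinstatement. This remains true if the other principles are added, with generalisation of the complete, grounded, preferred or semi-stable semantics. Under all seven principles it holds even for a single comparison. Among the sets of principles that contain syntax independence and demand generalisation at most of the grounded semantics, consistency of finitely many comparisons is undecidable exactly when the four principles are present. We also give finitely many comparisons that are consistent with all seven principles, but make every semantics that adopts them and satisfies the four principles PSPACE-hard. The constructions use self-attacking arguments.

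*Keywords:* Abstract argumentation, Extension-ranking semantics, Principles, Undecidability

## 1. Introduction

In abstract argumentation [4], a debate is a directed graph of arguments and attacks, and a semantics selects the sets of arguments that can be accepted together. Skiba et al. [15, 16] refined this yes-or-no verdict. Their *extension-ranking semantics* order all sets of arguments by plausibility, so that two unacceptable positions can still be compared.

Two kinds of evidence guide the design of such a semantics. One is a list of general *principles*, of which [16] gives seven. The other consists of *judgements* on examples, stating that in a particular framework one set is at least as plausible as another. A judgement that looks compatible with the principles in its own framework may contradict them in a different one.

**Example 1.** An expert's testimony $a$ is attacked by an objection $b$, and $c$ is an unrelated argument. A juror holds that $\{a\}$ is at least as plausible as $\{b,c\}$. Now let $a$ attack $b$ in return. By *addition robustness*, an attack from the better set on the worse one preserves the comparison. By *strong reinstatement*, $\{b,c\}$ is strictly more plausible than $\{b\}$. Hence $\{a\}$ is strictly more plausible than $\{b\}$. But $a$ and $b$ are now symmetric, so this contradicts *syntax independence*.

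This raises a question that, to our knowledge, has not been studied: given finitely many judgements, is there a semantics that adopts them and satisfies the principles? Each principle is a simple closure or symmetry condition, so one might expect that inspecting frameworks of bounded size settles the matter. We show that it does not. Call syntax independence, composition, addition robustness and strong reinstatement the *core principles*. Our contributions are the following.

- It is undecidable whether a ranking of one connected framework extends to a semantics satisfying the core principles. The other principles may be added, with generalisation of the complete, grounded, preferred or semi-stable semantics. If decomposition is added, a single comparison suffices (Theorem 8).
- There is a fixed finite set of judgements, consistent with all seven principles, such that comparing two sets is PSPACE-hard under *every* semantics that adopts these judgements and satisfies the core principles (Theorem 10).
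- Suppose that syntax independence is required and that generalisation is required at most for the grounded semantics. Then consistency is decidable as soon as one of the other three core principles is dropped. In this setting every consistent finite set of judgements also has a least semantics, computable in polynomial space (Theorem 11).

As in [16], rankings need not be total and arguments may attack themselves. The first two results rest on the observation that the core principles can run a cellular automaton whose local rule is given by the judgements. Most of the work goes into the converse: a contradiction can arise, in any framework whatsoever, only if the automaton has a periodic run.

Section 2 recalls the background, and Section 3 introduces judgements and their consequences. Sections 4, 5 and 6 contain the three results. Section 7 discusses related work and Section 8 concludes. All proofs are in the appendices.

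## 2. Preliminaries

### 2.1. Extension Semantics

An *argumentation framework* (AF) is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. We write $a\to b$ for an attack $(a,b)$, and $F+(a,b)$ for $(A,R\cup\{(a,b)\})$. Connected components ignore the direction of attacks. For an AF $K$, expressions such as $E\cap K$ refer to its set of arguments.

For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$, let $E^-$ be the set of its attackers, and let $E^\oplus=E\cup E^+$ be its *range*. The set $E$ *defends* $a$ if all attackers of $a$ lie in $E^+$.

**Definition 1** ([3, 4]). A set $E$ is *conflict-free* if $E\cap E^+=\emptyset$, and *admissible* if it also defends all its members. An admissible set is

- *complete* ($\mathsf{co}$) if it contains every argument it defends;
- *grounded* ($\mathsf{gr}$) if it is the least complete set, denoted $G(F)$;
- *preferred* ($\mathsf{pr}$) if it is maximal among the admissible sets;
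- *semi-stable* ($\mathsf{sst}$) if its range is maximal among the ranges of admissible sets.

Throughout, $\sigma\in\{\mathsf{co},\mathsf{gr},\mathsf{pr},\mathsf{sst}\}$. The $\sigma$-extensions of a disjoint union are the unions of $\sigma$-extensions of its parts.

Call $z$ *reinstatable* for $E$ if $E$ defends $z$ and $z\notin E\cup E^+\cup E^-$. Such a $z$ is not self-attacking. By Dung's Fundamental Lemma [4], an admissible set stays admissible when a defended argument is added. So an admissible set is complete iff no argument is reinstatable for it.

### 2.2. Extension-ranking Semantics

An *extension-ranking semantics* $\tau$ maps every AF $F=(A,R)$ to a preorder $\sqsupseteq_F$ on $2^A$, with strict part $\sqsupset_F$. Its *comparison problem* is to decide, given $F,X,Y$, whether $X\sqsupseteq_F Y$. We use the principles in the form given in the preprint [16].

**Definition 2** ([16]). The semantics $\tau$ satisfies the respective principle if the following holds for all AFs and all sets.

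- *Syntax independence* (SI): every isomorphism between AFs is an isomorphism between their rankings.
- *Composition* (CP): if $F$ is the disjoint union of $F_1$ and $F_2$, and $X\cap F_i\sqsupseteq_{F_i}Y\cap F_i$ for $i=1,2$, then $X\sqsupseteq_F Y$.
- *Decomposition* (DC): the converse implication.
- *Weak reinstatement* (WR): $E\cup\{z\}\sqsupseteq_F E$ if $z$ is reinstatable for $E$.
- *Strong reinstatement* (SR): $E\cup\{z\}\sqsupset_F E$ if $z$ is reinstatable for $E$.
- *Addition robustness* (AR): if $X\sqsupseteq_F Y$, $a\in X$ and $b\in Y\setminus X$, then $X\sqsupseteq_{F+(a,b)}Y$.
- *$\sigma$-generalisation*: $E$ is a $\sigma$-extension of $F$ iff no set $X$ satisfies $X\sqsupset_F E$.

We write $\mathsf{Core}=\{\mathrm{SI},\mathrm{CP},\mathrm{AR},\mathrm{SR}\}$, and $\mathsf{All}_\sigma$ for the set of all seven principles.

The other choices of $\sigma$ in [16] are incompatible with the core even without judgements. No ranking generalises the stable semantics [16]. Generalising conflict-freeness or admissibility contradicts SR on a single unattacked argument.

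## 3. Judgements and their Consequences

**Definition 3.** A *triple* $(F,X,Y)$ consists of an AF and two sets of its arguments. A *judgement* is a triple that is declared *positive*, demanding $X\sqsupseteq_F Y$, or *negative*, demanding $X\not\sqsupseteq_F Y$. Let $J$ be a finite set of judgements and $P$ a set of principles. A *$P$-model* of $J$ is an extension-ranking semantics that satisfies $P$ and meets all demands of $J$. The set $J$ is *$P$-consistent* if it has a $P$-model.

A strict comparison is a pair of judgements, and the entire ranking of one AF is a finite set of judgements. We track the consequences of judgements with a small calculus.

**Definition 4.** Fix a class of triples, called *axioms*, that is closed under isomorphism. A *derivation* is a finite tree built from axioms by the following rules.

- (Refl) Infer $(F,X,X)$.
- (Trans) From $(F,X,Z)$ and $(F,Z,Y)$ infer $(F,X,Y)$.
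- (Frame) From $(F,X,Y)$ infer $(F\cup H,X\cup Z,Y\cup Z)$, where $H$ is an AF disjoint from $F$ and $Z$ is a set of arguments of $H$.
- (Add) From $(F,X,Y)$ infer $(F+(a,b),X,Y)$, where $a\in X$ and $b\in Y\setminus X$.

The triples $(F,E\cup\{z\},E)$ with $z$ reinstatable for $E$ are called *reinstatement axioms*.

**Lemma 1.** *Derivability is the least extension-ranking semantics that contains the axioms and satisfies SI, CP and AR. If the axioms can be recognised in polynomial space, so can the derivable triples. Both statements remain true if CP is omitted together with (Frame), or AR together with (Add), or both.*

A derivation can be read as a process that turns $X$ into $Y$ by local changes. Each change may disregard some attacks, but only under a condition on the earlier and later sets.

**Lemma 2.** *Consider a derivation of $(F,X,Y)$. Its axiom leaves can be listed as $(K_t,X_t,Y_t)$ for $t=1,\dots,k$, where each $K_t$ is a subgraph of $F$, and there are sets $X=Z_0,Z_1,\dots,Z_k=Y$ with the following properties.*

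- *(R1) $Z_{t-1}\cap K_t=X_t$, $\;Z_t\cap K_t=Y_t$, and $Z_{t-1}\setminus K_t=Z_t\setminus K_t$.*
- *(R2) If an attack $(a,b)$ of $F$ has an endpoint in $K_t$ but is not an attack of $K_t$, then there are $p<t\le q$ with $a\in Z_p$, $b\notin Z_p$ and $b\in Z_q$.*
- *(R3) If (Add) is not used, each $K_t$ is a union of connected components of $F$.*

We call this sequence the *run* of the derivation, and $t=1,\dots,k$ its *steps*.

## 4. Undecidability of Consistency

### 4.1. Tile Systems

**Definition 5.** A *tile system* $\mathcal T=(\Gamma,T,T^*)$ consists of a finite set $\Gamma$ of labels, a set $T\subseteq\Gamma^4$ of *tiles*, and a set $T^*\subseteq T$ of *marked* tiles. The entries of a tile $(w,s,n,e)$ are its west, south, north and east labels. A *tiling* is a map $\theta:\mathbb Z^2\to T$ such that
$$e(\theta(x,y))=w(\theta(x+1,y))\quad\text{and}\quad n(\theta(x,y))=s(\theta(x,y+1)).$$
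It is *periodic* if it is invariant under the translations $(N,0)$ and $(0,N)$ for some $N\geq1$. The system is *looping* if some periodic tiling uses a marked tile.

We use the theorem of Gurevich and Koryakov [7], see also [8]: deciding whether a finite set of tiles has a periodic tiling is $\Sigma^0_1$-complete. Taking $T^*=T$ shows that deciding whether a tile system is looping is $\Sigma^0_1$-hard.

### 4.2. Cells, Blocks and Rings

Fix a tile system $\mathcal T$. Enumerate $\Gamma\cup\{\mathsf L,\mathsf R\}$ as $i_1,\dots,i_m$, where $\mathsf L$ and $\mathsf R$ are new symbols.

**Definition 6.** A *cell* $c$ is an AF with *state arguments* $c_{i_1},\dots,c_{i_m}$, a *bonus argument* $c_*$, and *guards* $g_1,\dots,g_{m+1}$. Every guard attacks itself, and the other attacks are
$$g_j\to g_{j+1}\ \text{ and }\ g_j\to c_{i_j}\quad(1\le j\le m),\qquad c_*\to g_{m+1}.$$
The *block* $B$ consists of a *left* cell $c$, a disjoint *right* cell $d$, and the two *links*
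$$c_{\mathsf R}\to d_{\mathsf R},\qquad d_{\mathsf L}\to c_{\mathsf L}.$$
For a tile $\alpha=(w,s,n,e)$ let
$$X_\alpha=\{c_{\mathsf L},c_w,d_{\mathsf R},d_s\},\qquad Y_\alpha=\{c_{\mathsf R},c_n,d_{\mathsf L},d_e\},$$
and add $c_*$ to $Y_\alpha$ if $\alpha$ is marked. The set $J_{\mathcal T}$ consists of the positive judgements $(B,X_\alpha,Y_\alpha)$ for $\alpha\in T$.

The block is connected, and the sets $X_\alpha$ and $Y_\alpha$ are conflict-free. Passing from $X_\alpha$ to $Y_\alpha$ rewrites the labels $w,s$ to $n,e$. It also prepares each cell to take the opposite side in its next block.

For $N\ge2$, the *ring* $H_N$ has disjoint cells $c^j$ for $j\in\mathbb Z_{2N}$, and each pair $(c^j,c^{j+1})$ is linked as in $B$. A *configuration* $(v,\varepsilon)$ consists of a circular word $v\in\Gamma^{\mathbb Z_{2N}}$ and a parity $\varepsilon\in\{0,1\}$. It is represented by the set
$$Z(v,\varepsilon)=\{c^j_{v_j}\mid j\in\mathbb Z_{2N}\}\cup\{c^j_{\mathsf L}\mid j\equiv\varepsilon\}\cup\{c^j_{\mathsf R}\mid j\not\equiv\varepsilon\},$$
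with congruences modulo 2. A *round* leads from $(v,\varepsilon)$ to $(v',1-\varepsilon)$ if $(v_j,v_{j+1},v'_j,v'_{j+1})\in T$ for all $j\equiv\varepsilon$. It is *marked* if one of these tiles is marked.

The links between the pairs rewritten in a round all point from the old set to the new one. These are attacks that addition robustness allows us to insert.

**Proposition 3.**

*(a) If a round leads from $(v,\varepsilon)$ to $(v',1-\varepsilon)$, then $Z(v,\varepsilon)\sqsupseteq_{H_N}Z(v',1-\varepsilon)$ in every $\mathsf{Core}$-model of $J_{\mathcal T}$. The comparison is strict if the round is marked.*

*(b) If $\mathcal T$ is looping, some sequence of rounds returns to its starting configuration and contains a marked round. Hence $J_{\mathcal T}$ has no $\mathsf{Core}$-model.*

### 4.3. Constructing a Model

For the converse we must deal with all AFs. In a general AF, copies of the block may overlap, a cell may have many neighbours, and the rules may be nested to any depth. We first add the axioms that reinstatement and generalisation require.

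**Definition 7.** The class $\mathrm{Ax}(\mathcal T,\sigma)$ contains the isomorphic copies of the triples $(B,X_\alpha,Y_\alpha)$, called *tile axioms*, and the following *ordinary axioms*:

- all reinstatement axioms;
- if $\sigma=\mathsf{pr}$, all $(F,X,Y)$ with $X,Y$ admissible and $X\supsetneq Y$;
- if $\sigma=\mathsf{sst}$, all $(F,X,Y)$ with $X,Y$ admissible and $X^\oplus\supsetneq Y^\oplus$.

A *tile step* of a run is a step that applies a tile axiom, and the two cells of its block are called *used*. The guards ensure that a used cell keeps its identity throughout the run.

**Lemma 4.** *Consider the run of a derivation of $(F,X,Y)$ from $\mathrm{Ax}(\mathcal T,\sigma)$, and a used cell $c$.*

*(a) Every $K_u$ that shares an argument with $c$ contains all arguments and attacks of $c$. Two used cells are either disjoint or equal, and in the latter case their arguments have the same roles.*

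*(b) No $Z_p$ defends a state argument of $c$ in $F$, and no $Z_p\cap K_u$ defends one in $K_u$.*

*(c) The state arguments of $c$ enter or leave only in tile steps containing $c$. Every $Z_p$ contains exactly one of $c_{\mathsf L},c_{\mathsf R}$ and exactly one $c_\gamma$ with $\gamma\in\Gamma$.*

The next proposition is the central step. If a run returns to its start, (R2) forces every used cell to have one fixed partner on each side. The tile steps then form a periodic tiling.

**Proposition 5.** *If $\mathcal T$ is not looping, then the only axioms in a derivation of a triple $(F,X,X)$ from $\mathrm{Ax}(\mathcal T,\sigma)$ are tile axioms of unmarked tiles.*

Derivability alone leaves too many sets maximal. We therefore place a count of defects in front of it, following the lexicographic design of [16]. The count for the grounded semantics is modelled on strong defence [1].

**Definition 8.** For $D\subseteq E$, say that $D$ *secures* $x$ in $E$ if all attackers of $x$ lie in $D^+\setminus E$. For $\sigma\ne\mathsf{gr}$, let $\delta_F(E)$ be the number of $x\in E$ that $E$ does not secure in $E$. For $\sigma=\mathsf{gr}$, let $\delta_F(E)$ be the minimum, over all enumerations $x_1,\dots,x_r$ of $E$, of the number of $j$ such that $\{x_1,\dots,x_{j-1}\}$ does not secure $x_j$ in $E$.

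**Lemma 6.**

*(a) $\delta$ is invariant under isomorphism and additive over disjoint unions.*

*(b) If $z$ is reinstatable for $E$, then $\delta_F(E\cup\{z\})\le\delta_F(E)$.*

*(c) If $F'=F+(a,b)$, then $\delta_{F'}(E)\le\delta_F(E)$ for $b\notin E$, and $\delta_{F'}(E)\ge\delta_F(E)$ for $b\in E$.*

*(d) For $\sigma\neq\mathsf{gr}$, $\delta_F(E)=0$ iff $E$ is admissible. For $\sigma=\mathsf{gr}$, $\delta_F(G(F))=0$, and $\delta_F(E)=0$ implies that $E$ is an admissible subset of $G(F)$.*

**Definition 9.** Let $X\succeq_F Y$ iff either $\delta_F(X)<\delta_F(Y)$, or $\delta_F(X)=\delta_F(Y)$ and $(F,X,Y)$ is derivable from $\mathrm{Ax}(\mathcal T,\sigma)$. The semantics $\tau(\mathcal T,\sigma)$ is defined by
$$X\sqsupseteq_F Y\quad\text{iff}\quad X\cap K\succeq_K Y\cap K\ \text{ for every connected component }K\text{ of }F.$$

**Proposition 7.** *The semantics $\tau(\mathcal T,\sigma)$ meets all demands of $J_{\mathcal T}$. If $\mathcal T$ is not looping, it satisfies $\mathsf{All}_\sigma$.*

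### 4.4. The Main Result

Propositions 3 and 7 leave two possibilities. Either $J_{\mathcal T}$ contradicts the four core principles, or it is consistent with all seven.

**Theorem 8.** *Let $\sigma\in\{\mathsf{co},\mathsf{gr},\mathsf{pr},\mathsf{sst}\}$ and $\mathsf{Core}\subseteq P\subseteq\mathsf{All}_\sigma$. The following problems are $\Pi^0_1$-complete.*

*(a) Is a given finite set of judgements $P$-consistent? Hardness holds already for positive judgements between conflict-free sets of one connected AF.*

*(b) Given a connected AF $F=(A,R)$ and a preorder on $2^A$, does some semantics satisfying $P$ assign this preorder to $F$?*

*(c) If $\mathrm{DC}\in P$: given $F,X,Y$, does some semantics satisfying $P$ have $X\sqsupseteq_F Y$?*

The proof shows that every inconsistency appears among the AFs of some bounded size. By the theorem, no computable function of the judgements bounds that size.

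## 5. Judgements that Force Hardness

Consistent judgements can also have a price, because every model must respect all computations that Proposition 3 simulates. To exploit this we need a machine that never cycles, even from a malformed configuration, and that reveals its answer by the order in which it visits two configurations.

**Lemma 9.** *There are a PSPACE-complete language $\mathcal L$ and a deterministic one-tape Turing machine $M$, whose head moves in every step, with the following properties.*

*(a) No nonempty computation of $M$ on a finite tape returns to its starting configuration.*

*(b) From a word $x$ one can compute in polynomial time two distinct configurations $C_x^{\mathrm{yes}},C_x^{\mathrm{no}}$ on a common tape of even length at least 4. Without leaving this tape, $M$ leads from $C_x^{\mathrm{yes}}$ to $C_x^{\mathrm{no}}$ if $x\in\mathcal L$, and from $C_x^{\mathrm{no}}$ to $C_x^{\mathrm{yes}}$ otherwise.*

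**Theorem 10.** *There is a finite set $J$ of positive judgements on one connected AF such that*

*(a) $J$ is $\mathsf{All}_\sigma$-consistent for each $\sigma\in\{\mathsf{co},\mathsf{gr},\mathsf{pr},\mathsf{sst}\}$, and*

*(b) every $\mathsf{Core}$-model of $J$ has a PSPACE-hard comparison problem.*

## 6. Decidable Cases

We now show that composition, addition robustness and strong reinstatement are all needed for Theorem 8. Without SR, contradictions can be detected on the given AFs. Without CP, the consequences of a judgement never involve more arguments than the judgement itself. Without AR, components are never joined, and consistency reduces to linear programming.

**Theorem 11.** *Let $\mathrm{SI}\in P\subseteq\mathsf{All}_{\mathsf{gr}}$.*

*(a) Every finite $P$-consistent set of judgements has a least $P$-model, that is, one whose comparisons hold in every $P$-model. Its comparison problem is in PSPACE.*

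*(b) $P$-consistency of finite sets of judgements is decidable iff $\mathsf{Core}\not\subseteq P$.*

Part (a) shows that PSPACE is the exact bound in Theorem 10. Table 1 summarises part (b).

| Principles in $P$ | Consistency | Method |
|---|---|---|
| not SR | decidable | derivability on the given AFs |
| SR, not CP | decidable | search over AFs of bounded size |
| SR and CP, not AR | decidable | linear programming |
| SR, CP and AR | $\Pi^0_1$-complete | periodic tilings |

*Table 1: Consistency for $\mathrm{SI}\in P\subseteq\mathsf{All}_{\mathsf{gr}}$.*

## 7. Related Work

The principle-based study of argumentation goes back to Baroni and Giacomin [1] and is surveyed by van der Torre and Vesic [18]. Bonzon et al. [2] apply it to rankings of arguments, Rienstra et al. [13] to changes of the attack relation, and Skiba et al. [15, 16] to rankings of sets. These works determine which principles particular semantics satisfy. Our problem quantifies over all semantics. We take the definitions from [16], but our theorems do not depend on its results about particular semantics.

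The closest decision problems come from ranking sets of objects. Maly [10] asks whether an order on objects can be lifted to a given family of sets under dominance and independence axioms. Depending on the variant, he obtains completeness for NP, coNP or $\Pi^p_2$, and higher complexity for succinctly represented families. Goldsmith et al. [6] show that dominance and consistency in general CP-nets are PSPACE-complete, and their sequences of improving flips resemble our runs. In both settings the input fixes a finite domain, so the problems are decidable. Here the principles connect the input with arbitrarily large frameworks. Geist and Endriss [5] find impossibility theorems by searching small domains. Such a search also finds every inconsistency in our setting, but by Theorem 8 it has no computable stopping point.

Several of our tools are standard. Rewriting alternate pairs of cells is the block scheme of Toffoli and Margolus [17]. Reading a tiling along its diagonals as the run of a cellular automaton appears in Kari [9]. The linear system in the proof of Theorem 11 describes a transition invariant of a Petri net [12]. For the classical impossibility result on ranking sets that motivates [5, 10], see Kannai and Peleg [11].

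## 8. Conclusion

Syntax independence, composition, addition robustness and strong reinstatement together can simulate computation. As a consequence, it is undecidable which rankings of a given framework they permit, and finitely many permitted comparisons can make every conforming semantics PSPACE-hard.

Our reduction uses self-attacks and produces rankings that are not total. We leave open whether consistency remains undecidable without self-attacks, or when totality is required. The decidable cases for complete, preferred and semi-stable generalisation also remain to be classified.

## Appendix A. Technical Proofs of Section 3

**Proof of Lemma 1.** Reflexivity, transitivity and AR are rules, and SI is inherited from the axioms. CP follows from two applications of (Frame) and one of (Trans). Conversely, (Frame) is the instance of CP in which one comparison is reflexive. So every semantics that contains the axioms and satisfies CP and AR contains all derivable triples.

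Given $F=(A,R)$, consider the following directed graph on $2^A$. It has an arc from $U$ to $V$ if $(F,U,V)$ is an axiom, or follows by (Frame) or (Add) from a derivable triple on a proper subgraph of $F$. A triple $(F,X,Y)$ is derivable iff $Y$ is reachable from $X$. Savitch's algorithm [14] decides this in polynomial space, apart from recursive calls on proper subgraphs. The recursion has depth at most $|A|+|R|$, so the total space is polynomial. Omitting a rule does not affect these arguments. ∎

**Proof of Lemma 2.** We use induction on the derivation. An axiom gives a run with one step, and (Refl) a run with no steps. For (Trans), concatenate the two runs. For (Frame), add $Z$ to every set of the run, and note that no attack of $H$ has an endpoint in any $K_t$. For (Add), keep the run. The new attack satisfies (R2) with $p=0$ and $q=k$. ∎

## Appendix B. Technical Proofs of Section 4

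**Proof of Proposition 3.** (a) Write $Z=Z(v,\varepsilon)$ and $Z'=Z(v',1-\varepsilon)$. Let $S$ contain the bonus argument of the left cell of every pair that is rewritten by a marked tile.

Delete from $H_N$ the links between $c^j$ and $c^{j+1}$ for all $j\not\equiv\varepsilon$. What remains is a disjoint union of $N$ blocks. In this AF, $Z\sqsupseteq Z'\cup S$ holds by $J_{\mathcal T}$, SI and CP.

The deleted links are $c^j_{\mathsf R}\to c^{j+1}_{\mathsf R}$ and $c^{j+1}_{\mathsf L}\to c^j_{\mathsf L}$ with $j\not\equiv\varepsilon$. Each leads from $Z$ to $Z'\setminus Z$. Restoring them one at a time, AR gives $Z\sqsupseteq_{H_N}Z'\cup S$. Bonus arguments are unattacked and attack only guards. So if $S\neq\emptyset$, repeated use of SR gives $Z'\cup S\sqsupset_{H_N}Z'$.

(b) Let $\theta$ be a tiling with period $N\ge2$ that uses a marked tile. For $j\equiv r\pmod 2$ put
$$\alpha_{r,j}=\theta\big((r+j)/2,\,(r-j)/2\big).$$
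This tile depends only on $r$ and $j$ modulo $2N$. Define circular words by $v^r_j=w(\alpha_{r,j})$ and $v^r_{j+1}=s(\alpha_{r,j})$. The tiling conditions give
$$n(\alpha_{r,j})=s(\alpha_{r+1,j-1})=v^{r+1}_j,\qquad e(\alpha_{r,j})=w(\alpha_{r+1,j+1})=v^{r+1}_{j+1}.$$
So the configurations $(v^r,r\bmod2)$ for $r=0,\dots,2N$ form a cycle of rounds, and this cycle uses every tile that occurs in $\theta$. By (a), a $\mathsf{Core}$-model would rank $Z(v^0,0)$ strictly above itself. ∎

**Proof of Lemma 4.** Let $x$ be self-attacking in $F$. Every $K_u$ containing $x$ contains its self-attack, since otherwise (R2) would give both $x\in Z_p$ and $x\notin Z_p$. No axiom changes the membership of a self-attacking argument. So the membership of $x$ is constant along the run.

The guards of $c$ are absent at a tile step $t$ that uses $c$, and hence are absent from every $Z_p$. Now (R2) implies:

(†) An attack of $F$ incident with a guard of $c$ belongs to every $K_u$ that contains one of its endpoints.

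Taking $u=t$ shows that the attacks of $F$ incident with the guards of $c$ are exactly the attacks of $c$.

(a) The cell $c$ is connected, and each of its attacks is incident with a guard. So (†) gives the first claim. Now let $c$ meet a cell $c'$ of a tile step $u$. Then $K_u$ contains $c$. No attack of $c$ is a link of $K_u$, because links have no self-attacking endpoint. As $c$ is connected, it is a subgraph of $c'$. The two cells have equally many arguments and attacks, so they are equal. The roles agree because a cell has no nontrivial automorphism.

(b) The state argument $c_{i_j}$ is attacked by $g_j$, both in $F$ and in every $K_u$ containing it. As $j\le m$, all attackers of $g_j$ are guards of $c$, and these lie in no $Z_p$.

(c) An argument whose membership is changed by an ordinary axiom $(K_u,X_u,Y_u)$ is defended in $K_u$ by $X_u$ or by $Y_u$. By (b), it is not a state argument of $c$. So only tile steps containing $c$ change these arguments. The second claim holds immediately before and after each such step, and therefore always. ∎

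**Proof of Proposition 5.** Consider the run of the derivation, in which $Z_0=Z_k$. We order its steps cyclically. By Lemma 4(c), a used cell is alternately the left and the right cell in the tile steps containing it. As the run is closed, both cases occur, and the alternation continues around the cycle.

*Step 1: partners are unique.* Let $c$ be a used cell and $b\in\{c_{\mathsf L},c_{\mathsf R}\}$. Then $b$ leaves at some step. Choose a step $t$ as follows.

- If $b\in Z_0$, let $t$ be the first of the steps $1,\dots,k$ at which $b$ leaves. There is no $p<t$ with $b\notin Z_p$.
- If $b\notin Z_0=Z_k$, let $t$ be the last such step. There is no $q\ge t$ with $b\in Z_q$.

In both cases (R2) shows that all attacks of $F$ on $b$ belong to the block $K_t$. In this block $b$ is the argument $\mathsf L$ of the left cell or the argument $\mathsf R$ of the right cell. So $b$ has exactly one attacker in $F$ besides its guard.

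A tile step with left cell $c$ and right cell $d$ requires the attacks $d_{\mathsf L}\to c_{\mathsf L}$ and $c_{\mathsf R}\to d_{\mathsf R}$. Hence $c$ determines $d$, and $d$ determines $c$. For such a pair, the steps in which $c$ is the left cell are exactly the steps in which $d$ is the right cell.

*Step 2: no marked tile occurs.* For a tile step $t$, let $\alpha(t)$ be its tile, $c$ its left cell and $d$ its right cell. Let $\nu(t)$ be the next tile step containing $c$, and $\eta(t)$ the next one containing $d$. Then $c$ is the right cell of $\nu(t)$, and $d$ is the left cell of $\eta(t)$. Labels do not change in between, so
$$n(\alpha(t))=s(\alpha(\nu(t))),\qquad e(\alpha(t))=w(\alpha(\eta(t))).$$

The step $t$ can be recovered from $\nu(t)$ as the previous tile step containing the right cell of $\nu(t)$. So $\nu$ is a permutation of the finite set of tile steps, and likewise $\eta$ is one. Moreover, $\eta(\nu(t))$ is the next step after $t$ with left cell $c$, while $\nu(\eta(t))$ is the next step after $t$ with right cell $d$. By Step 1 these coincide, so $\eta$ and $\nu$ commute.

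It follows that $\theta(x,y)=\alpha(\eta^x\nu^y(t))$ is a periodic tiling that uses $\alpha(t)$. Since $\mathcal T$ is not looping, $\alpha(t)$ is unmarked.

*Step 3: no ordinary axiom occurs.* Consider any derivation without marked tiles, and let $W$ be the set of state arguments of its used cells. We claim that every triple $(H,U,V)$ in the derivation satisfies
$$U^\oplus\setminus W\ \supseteq\ V^\oplus\setminus W,\tag{1}$$
with ranges taken in $H$. We also claim that the inclusion is strict if the subderivation of this triple contains an ordinary axiom.

For an unmarked tile axiom, both sides are empty. For a reinstatement axiom, the reinstated argument lies in $U^\oplus\setminus V^\oplus$, and it is outside $W$ by Lemma 4(b). For the other ordinary axioms, $U$ is admissible and $U^\oplus\supsetneq V^\oplus$. In the preferred case this holds because no member of $U\setminus V$ is attacked by $V$. Admissibility and Lemma 4 imply that $H$ meets no used cell, so the inclusion stays strict after removing $W$.

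The rules (Refl), (Trans) and (Frame) clearly preserve the claim. The rule (Add) leaves $V^\oplus$ unchanged, because the target of the new attack lies in $V$, and it cannot shrink $U^\oplus$. This proves the claim.

At the root $(F,X,X)$, inclusion (1) is an equality. Hence no ordinary axiom occurs. ∎

**Proof of Lemma 6.** (a) Whether an argument is secured depends only on its connected component. Enumerations can be restricted to components and concatenated.

(b) The argument $z$ attacks no member of $E$. So whatever is secured in $E$ is secured by the same set in $E\cup\{z\}$. All attackers of $z$ lie in $E^+$, and none lies in $E\cup\{z\}$. Hence $E$ secures $z$ in $E\cup\{z\}$. For $\sigma=\mathsf{gr}$, append $z$ to an optimal enumeration of $E$.

(c) If $b\notin E$, the members of $E$ keep their attackers, and each set $D^+\setminus E$ can only grow. If $b\in E$, each set $D^+\setminus E$ is unchanged, and the sets of attackers can only grow.

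(d) The case $\sigma\neq\mathsf{gr}$ restates the definition of admissibility. Let $\sigma=\mathsf{gr}$. If $\delta_F(E)=0$, then $E$ is conflict-free and has an enumeration in which each member is defended by its predecessors. So $E$ is admissible, and induction along the enumeration gives $E\subseteq G(F)$. Conversely, $G(F)$ is conflict-free and arises from $\emptyset$ by repeatedly adding a defended argument. This gives an enumeration of value 0. ∎

**Proof of Proposition 7.** The relation $\succeq_F$ is a preorder. By Lemmas 1 and 6(a), $\succeq$ satisfies SI and CP. It also satisfies AR. Indeed, let $X\succeq_F Y$ and $F'=F+(a,b)$ with $a\in X$ and $b\in Y\setminus X$. Lemma 6(c) gives
$$\delta_{F'}(X)\le\delta_F(X)\le\delta_F(Y)\le\delta_{F'}(Y).$$
If some inequality is strict, we are done. Otherwise $(F,X,Y)$ is derivable and (Add) applies.

*SI, CP, DC and AR.* The first three hold for $\tau(\mathcal T,\sigma)$ because it is defined componentwise. Adding $(a,b)$ changes only the one or two components containing $a$ and $b$. On their union the comparison holds for $\succeq$ by CP, and it survives the new attack by AR for $\succeq$.

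*The judgements.* In $B$, state arguments are never secured by subsets of $X_\alpha$ or $Y_\alpha$, while the bonus argument is unattacked. So $\delta_B(X_\alpha)=\delta_B(Y_\alpha)=4$. As $B$ is connected and $(B,X_\alpha,Y_\alpha)$ is an axiom, $X_\alpha\sqsupseteq_B Y_\alpha$.

For the remaining principles it suffices to consider connected $F$. A reinstatement changes only one component, and both the maximal sets and the $\sigma$-extensions are formed componentwise.

*SR and WR.* Let $z$ be reinstatable for $E$. Lemma 6(b) and the reinstatement axiom give $E\cup\{z\}\succeq_F E$. If the converse also held, $(F,E,E\cup\{z\})$ would be derivable. Together with the reinstatement axiom, this would give a derivation of $(F,E,E)$ containing an ordinary axiom, contrary to Proposition 5.

*Generalisation.* Since $\delta_F(\emptyset)=0$, every maximal set has value 0. Suppose that $\delta_F(X)=0$, that $X\ne Y$, and that $(F,X,Y)$ is derivable. Then $X$ is admissible, so the derivation contains no tile axiom by Lemma 4(b) and (c). It contains an ordinary axiom because $X\neq Y$. Thus (1), with $W=\emptyset$, gives $X^\oplus\supsetneq Y^\oplus$. In particular, derivability is antisymmetric on the sets of value 0. So $Y$ is maximal iff $\delta_F(Y)=0$ and no such $X$ exists.

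For $\sigma=\mathsf{sst}$, such an $X$ exists iff some admissible set has a strictly larger range than $Y$. So the maximal sets are the semi-stable extensions.

For $\sigma\ne\mathsf{sst}$, every triple $(H,U,V)$ derived from ordinary axioms has $U\supseteq V$, so (Add) is never applicable. For $\sigma=\mathsf{pr}$, such an $X$ therefore exists iff $Y$ has an admissible proper superset. So the maximal sets are the preferred extensions.

Finally, let $\sigma\in\{\mathsf{co},\mathsf{gr}\}$. If such an $X$ exists, then by (R3) the last step of the run removes an argument that is reinstatable for $Y$ in $F$. Conversely, if $\delta_F(Y)=0$ and $z$ is reinstatable for $Y$, then $X=Y\cup\{z\}$ qualifies by Lemma 6(b). So the maximal sets are the complete extensions of value 0. By Lemma 6(d), these are all complete extensions for $\sigma=\mathsf{co}$, and only $G(F)$ for $\sigma=\mathsf{gr}$. ∎

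**Proof of Theorem 8.** Problems (b) and (c) are special cases of (a), so we show membership for (a). For each $r$, there are finitely many isomorphism-invariant assignments of preorders to the AFs with at most $r$ arguments. Call one *good* if it satisfies all judgements and all instances of principles that involve only such AFs. This is decidable, and the restriction of a good assignment to smaller $r$ is good. Every instance of a principle involves finitely many AFs. So by König's lemma, a $P$-model exists iff there is a good assignment for every $r$. This is a $\Pi^0_1$ condition.

For hardness, we reduce from the problem of whether $\mathcal T$ is not looping.

(a) By Propositions 3(b) and 7, $J_{\mathcal T}$ is $P$-consistent iff $\mathcal T$ is not looping.

(b) Take $F=B$ with the preorder that $\tau(\mathcal T,\sigma)$ assigns to $B$. The algorithm of Lemma 1 computes this preorder from $\mathcal T$. If $\mathcal T$ is not looping, $\tau(\mathcal T,\sigma)$ is the required semantics. If it is looping, any semantics with this ranking on $B$ meets the demands of $J_{\mathcal T}$, and hence violates $\mathsf{Core}$.

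(c) Let $F$ be the disjoint union of one copy of $B$ for each tile $\alpha$. Let $X$ and $Y$ be the unions of the corresponding copies of $X_\alpha$ and $Y_\alpha$. Under SI, CP and DC, the comparison $X\sqsupseteq_F Y$ is equivalent to $J_{\mathcal T}$. ∎

## Appendix C. Technical Proofs of Section 5

**Proof of Lemma 9.** Let $\mathcal L$ be PSPACE-complete. Pad each input to a polynomial even length $\ell\ge4$, and flag its first and last symbol, so that a deterministic machine $D$ decides $\mathcal L$ within these $\ell$ squares. We may assume that $D$ works in *sweeps*, in each of which the head travels from the first square to the last and back. For some constant $\beta$, it answers after fewer than $\beta^\ell$ sweeps.

The machine $M$ has three tracks: a read-only track with the flagged input, a work track for $D$, and a counter in base $\beta$. Its state includes a state of $D$ and a value $\mu\in\{\mathrm{yes},\mathrm{no}\}$. When moving right, its head turns exactly at a symbol flagged as last. When moving left, it turns exactly at a symbol flagged as first.

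In a *working sweep*, $M$ performs one sweep of $D$ and increments the counter. It halts on overflow or if $D$ cannot proceed. Once $D$ has answered, $M$ halts if the answer differs from $\mu$. Otherwise it performs a *reset sweep*. This restores the initial configuration of $D$ from the read-only track, sets the counter to zero, and flips $\mu$.

Let $C^{\mathrm{yes}}_x$ and $C^{\mathrm{no}}_x$ be the initial configurations for $x$ with counter zero and the indicated value of $\mu$. Then (b) holds by construction.

For (a), suppose that a computation on an arbitrary tape is cyclic, and repeat it indefinitely. The flags never change, so the head shuttles between two fixed flagged squares. If there is no reset, the counter between these squares grows in every sweep, which is impossible. So there are resets, and since each flips $\mu$, they occur for both values of $\mu$. But after every reset $D$ starts from the same configuration, and therefore gives the same answer. This answer cannot equal both values of $\mu$. ∎

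**Proof of Theorem 10.** Let $M$ have tape alphabet $\Sigma$ and state set $Q$. Put $\Gamma=\Sigma\times(Q\cup\{-,+\})$. A configuration of $M$ is written as a word in which the scanned square carries the state, the squares to its left carry $-$, and those to its right carry $+$.

Consider a transition that reads $a$ in state $q$, writes $a'$ and enters $q'$. For every $b\in\Sigma$, it gives the rule
$$(a,q)(b,+)\Rightarrow(a',-)(b,q')\qquad\text{or}\qquad(b,-)(a,q)\Rightarrow(b,q')(a',+),$$
according to whether it moves right or left. Each rule $ws\Rightarrow ne$ gives a marked tile $(w,s,n,e)$. The unmarked tiles are the identity tiles $(w,s,w,s)$ for all $w,s\in\Gamma$. Let $\mathcal T$ be this system, and let $J=J_{\mathcal T}$.

(a) By Proposition 7 it suffices to show that $\mathcal T$ is not looping. If it were, Proposition 3(b) would give a nonempty sequence of rule applications that returns a circular word to itself.

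Call the boundary between two adjacent letters a *wall* if the left letter does not carry $-$ and the right letter does not carry $+$. On both sides of every rule, the inner boundary is not a wall, the first letter does not carry $+$, and the second does not carry $-$. Hence no rule acts across a wall, and no rule creates or removes one.

Some letter carries a state, since a rule is applied. Moving right from it across the letters carrying $+$, we reach a wall. Between two consecutive walls, a letter that does not carry $-$ can be followed only by a letter carrying $+$. So each such segment consists of letters carrying $-$, then at most one letter carrying a state, then letters carrying $+$. On a segment where a rule is applied, the applications therefore form a cyclic computation of $M$ on a finite tape. This contradicts Lemma 9(a).

(b) Given $x$, let $v^{\mathrm{yes}}$ and $v^{\mathrm{no}}$ encode $C^{\mathrm{yes}}_x$ and $C^{\mathrm{no}}_x$, read as circular words of length $2N$. One step of $M$ is simulated by two rounds starting from parity 0. The round of the appropriate parity applies the marked tile, and identity tiles are used everywhere else.

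By Lemma 9(b) and Proposition 3(a), every $\mathsf{Core}$-model of $J$ has $Z(v^{\mathrm{yes}},0)\sqsupset_{H_N}Z(v^{\mathrm{no}},0)$ if $x\in\mathcal L$, and the opposite strict comparison otherwise. So $x\in\mathcal L$ iff $Z(v^{\mathrm{yes}},0)\sqsupseteq_{H_N}Z(v^{\mathrm{no}},0)$. As $\mathcal T$ is fixed, this is a polynomial-time reduction. ∎

## Appendix D. Technical Proofs of Section 6

**Proof of Theorem 11.** Given $J$, take the following axioms.

- *Judgement axioms:* the isomorphic copies of the positive judgements and, if $\mathrm{DC}\in P$, of their restrictions to unions of connected components.
- The reinstatement axioms, if $P$ contains WR or SR.
- *Grounded axioms:* all triples $(F,G(F),Y)$, if $P$ contains $\mathsf{gr}$-generalisation.

Allow (Refl) and (Trans), allow (Frame) iff $\mathrm{CP}\in P$, and allow (Add) iff $\mathrm{AR}\in P$. Let $\lambda$ be the resulting derivability semantics. Every $P$-model of $J$ contains $\lambda$. For the grounded axioms this holds because the unique maximal element of a finite preorder lies above all elements.

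The semantics $\lambda$ satisfies SI, and each of CP, AR and WR that belongs to $P$. It also satisfies DC if $\mathrm{DC}\in P$. To see this, restrict every triple in a derivation to a fixed union of components of the final AF. Axioms become axioms or reflexive triples, and each rule application remains valid or becomes redundant.

Consequently, $J$ is $P$-consistent iff $\lambda$ is a $P$-model of $J$, and this holds iff the following conditions are met.

- (N1) The triple of no negative judgement is derivable.
- (N2) If $P$ contains $\mathsf{gr}$-generalisation, no $(F,X,G(F))$ with $X\neq G(F)$ is derivable.
- (N3) If $\mathrm{SR}\in P$, no $(F,E,E\cup\{z\})$ with $z$ reinstatable for $E$ is derivable.

Together with Lemma 1, this proves (a). In (b), undecidability is Theorem 8. It remains to decide the three conditions when $\mathsf{Core}\not\subseteq P$. Condition (N1) is decidable by Lemma 1.

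*Condition (N2).* We claim that (N2) holds if no judgement axiom violates it, which is a finite check. Reinstatement axioms do not violate it because $G(F)$ is complete, and grounded axioms clearly do not. The rules (Refl), (Trans) and (Frame) preserve it.

Suppose that (Add) infers $(F',X,Y)$ from $(F,X,Y)$, where $F'=F+(a,b)$ and $Y=G(F')$. As $b\in Y$ and $Y$ is conflict-free, $a\notin Y$. So $Y^+$ is the same in $F$ and $F'$, and the arguments outside $Y$ have the same attackers in both. Hence $Y$ is complete in $F$. Lemma 6(c) and (d), for $\sigma=\mathsf{gr}$, give $\delta_F(Y)\le\delta_{F'}(Y)=0$ and thus $Y\subseteq G(F)$. Therefore $Y=G(F)$. By induction $X=Y$, which contradicts $b\in Y\setminus X$. This proves the claim.

*Condition (N3).* We may assume $\mathrm{SR}\in P$, so CP or AR is missing from $P$. Let $\tau_0$ be the semantics $\tau(\mathcal T,\mathsf{gr})$ for a system with no tiles. It satisfies $\mathsf{All}_{\mathsf{gr}}$ by Proposition 7. So it contains every triple that is derivable without judgement axioms, and a derivation violating (N3) must use a judgement axiom.

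If $\mathrm{CP}\notin P$, no allowed rule changes the set of arguments. A violation can then occur only in an AF with at most as many arguments as some AF of $J$. Up to isomorphism there are finitely many such AFs, and Lemma 1 applies.

Now let $\mathrm{CP}\in P$ and $\mathrm{AR}\notin P$. Call a connected AF *relevant* if it is isomorphic to a component of the AF of a positive judgement. A *move* is a judgement axiom, or a reinstatement or grounded axiom on a relevant AF. Up to isomorphism there are finitely many moves, and finitely many *types* $(K,Z)$ consisting of a relevant AF and a set of its arguments.

The *vector* of a move $(H,U,V)$ has one entry for each type. This entry is the number of components $K$ of $H$ for which $(K,V\cap K)$ has that type, minus the number for which $(K,U\cap K)$ has it. We claim that (N3) fails iff some nonnegative integer combination of these vectors is zero and gives positive weight to a reinstatement axiom. The system is homogeneous, so this can be decided by linear programming over the rationals.

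Suppose that (N3) fails. Appending the corresponding reinstatement axiom gives a closed run that contains a reinstatement step. By (R3), every step acts on a union of components. Split the reinstatement and grounded steps into steps on single components, omitting the components they leave unchanged. On a component that is not relevant, only such steps occur, and they return to their starting set. None of them is a reinstatement step, since $\tau_0$ would otherwise rank a set strictly above itself. So the steps on the relevant components are moves whose vectors sum to zero, and they include a reinstatement axiom.

Conversely, take such a combination. Form the disjoint union $(F,X,Y)$ of its moves, with multiplicities. Applying the moves one at a time, starting with a reinstatement axiom, shows that $X=E\cup\{z\}$ for some $z$ reinstatable for $E$, and that $(F,E,Y)$ and $(F,X,Y)$ are derivable. Since the vectors sum to zero, $F$ has an automorphism $\gamma$ with $\gamma(X)=Y$. By SI, all triples $(F,\gamma^i(X),\gamma^{i+1}(X))$ are derivable. As $\gamma$ has finite order, $(F,Y,X)$ is derivable. Hence so is $(F,E,E\cup\{z\})$, and (N3) fails. ∎
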